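# Metastability without Barriers in Stochastic Replicator Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the stochastic replicator dynamics of Avrachenkov and Borkar, defined as a Langevin diffusion on a sphere, needs potential barriers in order to be metastable. We take the payoff matrix $A+I$, where $A$ is the adjacency matrix of a fixed connected graph that is not complete. The local maxima of the potential then form one connected plateau. We show that noise of small amplitude $\epsilon$ traps the process near certain disjoint cliques, those that locally maximize the number of members minus the number of incompatible species. Starting from the stationary law conditioned on a neighborhood of such a clique, we prove that the exit time is asymptotically exponential, and we find the sharp asymptotics of its mean and of the probabilities of the exit routes. The mean is of order $\epsilon^{-2-a}\log^{d}(1/\epsilon)$, where the integers $2a$ and $d$ are given by fractional vertex cover programs. We also determine, up to constant factors, all eigenvalues of the generator that are $o(\epsilon^2)$.

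**Key words:** stochastic replicator dynamics; entropic metastability; clique complex; fractional vertex cover; mean exit time; Poincaré inequality

**MSC:** Primary: 91A22. Secondary: 60J60; 60H10; 05C69

## 1 Introduction

Our starting point is the usual explanation of intermittency in models of many interacting species, such as the Tangled Nature model [6]. A community persists because it sits in a well of some landscape, and it is replaced when noise carries the system over a barrier. Following Foster and Young [7], Avrachenkov and Borkar [2] made this picture precise for a stochastic replicator dynamics that is the image of a Langevin diffusion on a sphere. Their main example has payoff matrix $A+\frac12I$, with $A$ the adjacency matrix of a graph. Its stable equilibria are the maximal cliques [4], and Freidlin–Wentzell theory [8] gives them lifetimes exponential in $\epsilon^{-2}$.

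The barriers in that example come from the diagonal entry $\frac12$: a species earns less against itself than against a compatible partner. If it earns the same, the payoff matrix is $A+I$ and all mutually compatible communities are equally fit. On a connected graph, any one of them can then be deformed into any other at no cost, and large deviations do not distinguish between them. Can the process still be metastable? If so, which communities persist, and for how long?

It is known that noise can favor parts of a neutral set, both in neutral evolution [18] and in reaction networks [3]. The mathematical theory is most complete when the optimal set is a smooth manifold. Hwang [12] found the limiting Gibbs measure and Katzenberger [13] the limiting diffusion. Gong, He and Shen [9] showed, under further hypotheses on the critical points, that relaxation on a connected manifold takes place on the diffusive time scale, which is $\epsilon^{-2}$ in our units. There is then no metastability.

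Our optimal set is singular. Laplace integrals near singular sets are classical [1], [20]. Recently, Larsson [15] stratified the zero set of a real analytic potential by their orders and obtained limiting Dirichlet forms on the strata, for test functions that avoid the deeper strata. The escape from a deep stratum is governed by functions that do not avoid it. Wang and Zhu [19] proved an Eyring–Kramers formula for singular wells, but those wells are separated by a barrier with a Morse saddle. Here there is no barrier, and both the wells and the passages between them may be singular.

For a fixed connected, non-complete graph and $\epsilon\downarrow0$, we obtain the following.

- (a) We identify the metastable communities, which we call *cores*, and the stochastically stable states (Theorem 3.1). Cores need not be maximal cliques, and they can be found by linear programming.
- (b) We show that the generator has one eigenvalue $o(\epsilon^2)$ for each core, counting zero, and find each up to a constant factor (Theorem 3.2).
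- (c) For every core, starting from the conditioned stationary law, we prove an exponential exit law and give sharp asymptotics for the mean exit time and the exit route (Theorem 3.3).
- (d) We specialize to triangle-free graphs of minimum degree at least two and to dense random graphs. We also show that lowering the diagonal by a large multiple of $\epsilon^2\log(1/\epsilon)$ makes the stationary law select maximum cliques again.

Section 2 describes the model and its combinatorics. Section 3 contains the main results, whose proofs rest on the convexity of the relevant regions in logarithmic coordinates. Section 4 treats special graphs, Section 5 works out examples, and Section 6 lists some open questions.

## 2 Stochastic replicator dynamics with a flat potential

### 2.1 The dynamics

Let $G=(V,E)$ be a connected, non-complete graph on $V=\{1,\dots,n\}$, and let $E^c$ be the set of non-adjacent pairs of distinct vertices. For $M=A+I$, the potential on the probability simplex is
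$$F(x)=\tfrac12x^TMx=\tfrac12-\sum_{jk\in E^c}x_jx_k .$$
It is maximal exactly when the support of $x$ is a clique, and these points form a connected set. There are no other local maxima, because $F$ is strictly convex in the direction $e_j-e_k$ when $jk\in E^c$.

As in [2], put $x_i=y_i^2$ with $y$ on the unit sphere, and let $y(t)$ be the diffusion with generator
$$\mathcal L=\frac{\epsilon^2}{2}\Delta-\frac14\nabla Q\cdot\nabla,\qquad Q(y)=\sum_{jk\in E^c}y_j^2y_k^2 .$$
Here $\Delta$ and $\nabla$ are the spherical operators. We discard signs and regard $y(t)$ as a reflected diffusion in the closed positive orthant $S$ of the sphere. With $\sigma$ the surface measure, set
$$d\mu=e^{-Q/(2\epsilon^2)}d\sigma,\qquad \mathcal E(f)=\int_S|\nabla f|^2d\mu .$$
Then $-\mathcal L$ is the self-adjoint operator on $L^2(\mu)$ with form $\frac{\epsilon^2}{2}\mathcal E$ on $H^1(S)$. The stationary law is $\Pi=\mu/\mu(S)$.

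**Remark:** We take the generator on the sphere, given in the proof of Theorem 3.3 of [2], as the definition of the model. By Itô's formula, $x(t)$ is a weak solution of
$$dx_i=\big[x_i([Mx]_i-x^TMx)+\epsilon^2(1-nx_i)\big]dt+2\epsilon\Big(\sqrt{x_i}\,dW_i-x_i\sum_j\sqrt{x_j}\,dW_j\Big).$$
The term $\epsilon^2(1-nx_i)$ is absent from the simplex equation printed in [2]. It is what lets an extinct species return. The constant in the Gibbs density above is also the one dictated by this generator, and it differs from the one printed in [2].

### 2.2 Cores

Cliques are always non-empty. An *enemy* of a clique $C$ is a vertex outside $C$ that is non-adjacent to some member of $C$. Let $N(C)$ be the set of enemies, and let $\mathrm{lk}(C)=V\setminus(C\cup N(C))$ be the set of common neighbors. The *surplus* of $C$ is
$$s(C)=|C|-|N(C)| .$$
A clique $K$ is a **core** if every clique $C$ that meets $K$ satisfies $s(C)\le s(K)$, with equality only when $C\supseteq K$.

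The surplus is tied to the fractional vertex covers of the complement of $G$. Let
$$\mathcal P(C)=\{u\in[0,\infty)^V:\ u_j+u_k\ge1\ \ (jk\in E^c),\quad u_i=0\ \ (i\in C)\}.$$
Let $\gamma(C)$ be the minimum of $\sum_ju_j$ on $\mathcal P(C)$, let $\Phi(C)$ be the polytope of minimizers, and let $d(C)=\dim\Phi(C)$. The *weight* of $C$ is
$$m(C)=\epsilon^{\gamma(C)}L^{d(C)},\qquad L=\log(1/\epsilon).$$
We write $m(i)$ and $m(ij)$ for vertices and edges, and always compare weights for small $\epsilon$.

The *closure* $\bar C$ is the set of coordinates that vanish throughout $\Phi(C)$. It is a clique containing $C$. We call $C$ *closed* if $\bar C=C$. Part (i) of the next lemma is a variant of familiar facts about half-integral covers [17] and critical independent sets [21].

**Lemma 2.1**

(i) Among the cliques containing $C$, the closure $\bar C$ maximizes $s$ and is contained in every maximizer. Moreover $\gamma(C)=\frac12(n-s(\bar C))$. In particular, $K$ is a core if and only if $\overline{\{i\}}=K$ for all $i\in K$, and distinct cores are disjoint.

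(ii) Let $C\subseteq C'$ be cliques. If $C'\subseteq\bar C$, then $C$ and $C'$ have the same weight and closure. Otherwise $m(C')=o(m(C))$.

(iii) A vertex $i$ that belongs to no core has a neighbor $j$ with $m(i)=m(ij)=o(m(j))$.

**Proof:** (i) For a clique $C'\supseteq C$, let $u^{C'}$ equal $0$ on $C'$, $1$ on $N(C')$ and $\frac12$ on $\mathrm{lk}(C')$. It belongs to $\mathcal P(C)$ and has sum $\frac12(n-s(C'))$.

Take $u$ in the relative interior of $\Phi(C)$. Its zero set is $\bar C$. Suppose $u_j+u_k=1$ with $jk\in E^c$. If one of $j,k$ lies in $\bar C$, the other lies in $N(\bar C)$. If neither does, then $u_j,u_k\in(0,1)$, so both lie in $\mathrm{lk}(\bar C)$. Thus every constraint tight at $u$ is tight at $u^{\bar C}$, and hence $u^{\bar C}\in\Phi(C)$. This gives the formula and the maximality of $s(\bar C)$. Any other maximizer $C'$ has $u^{C'}\in\Phi(C)$, so $C'\supseteq\bar C$.

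(ii) Either $\gamma(C')>\gamma(C)$, or $\Phi(C')$ is a face of $\Phi(C)$. We have $\Phi(C')=\Phi(C)$ exactly when $C'\subseteq\bar C$, and a proper face has smaller dimension.

(iii) Some $j\in\overline{\{i\}}$ has $\overline{\{j\}}\ne\overline{\{i\}}$. By (ii), $m(ij)=m(i)$ and $\overline{\{i,j\}}=\overline{\{i\}}\neq\overline{\{j\}}$. Applying (ii) to $\{j\}\subset\{i,j\}$ gives $m(ij)=o(m(j))$. $\Box$

The quantities $\gamma(C)$, $d(C)$ and $\bar C$ can be computed by linear programming. Hence all cores can be found in polynomial time.

## 3 Logarithmic coordinates and analysis of metastability

Below, $c$ denotes positive constants that are independent of $\epsilon$ and of the function being estimated. We write $\asymp$ for equality up to such constants. Put $H_T=\{Q<T^2\epsilon^2\}$ for $T\ge1$.

### 3.1 The stationary law

For a clique $C$, let $S_C$ be the face of $S$ supported on $C$, let $S_C^\circ$ be its relative interior, and let $\sigma_C$ be its surface measure (a unit mass if $|C|=1$). Near $S_C$ we use the coordinates
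$$y=\big(\sqrt{1-|\xi|^2}\,\omega,\ \xi\big),\qquad d\sigma=(1-|\xi|^2)^{|C|/2-1}d\sigma_C(\omega)\,d\xi, \tag{1}$$
where $\omega\in S_C$ and $\xi=(y_j)_{j\notin C}$. For $j\in N(C)$, define $\alpha_j\ge0$ by $\alpha_j(\omega)^2=\sum_{i\in C,\ ij\in E^c}\omega_i^2$. Set
$$w_C=\prod_{j\in N(C)}\alpha_j^{-1},\qquad q_C(\xi)=\sum_{j\in N(C)}\xi_j^2+\sum_{jk\in E^c,\ j,k\in\mathrm{lk}(C)}\xi_j^2\xi_k^2 .$$
Let $d\nu_C=e^{-q_C/(2\epsilon^2)}d\xi$ on $[0,1]^{V\setminus C}$, and let $Z_C$ be its total mass.

The next two lemmas are elementary instances of singular Laplace asymptotics [1], [15], [20]. We prove them in the form that we need.

**Lemma 3.1**

(i) Let $p\in S$ have support $C$, and let $U$ be a sufficiently small neighborhood of $p$. If $C$ is a clique, then
$$\mu(U)\asymp\mu(U\cap H_1)\asymp Z_C\asymp m(C).$$
Otherwise $\mu(U)$ is exponentially small.

(ii) For a clique $C$ and $T\ge1$, we have $\nu_C(q_C\ge T^2\epsilon^2)\le cZ_C/T$. If $C$ is closed, then $\nu_C(|\xi|\ge\rho)=o(Z_C)$ for each $\rho>0$.

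**Proof:** If $C$ is not a clique, then $Q(p)>0$ and the claim is clear. Let $C$ be a clique and $l=n-|C|$. Put $P_C(\xi)=\max_{jk\in E^c}\xi_j\xi_k$, with the convention $\xi_i=1$ for $i\in C$. Let $v(t)$ be the volume of $\{P_C\le t\}$ in $[0,1]^l$. The substitution $\xi_j=\epsilon^{u_j}$ gives
$$v(\epsilon)=L^l\int_{\mathcal P(C)}e^{-L\sum_ju_j}\,du .$$

For $0<h\le1$, the part of $\mathcal P(C)$ where $\sum_ju_j\le\gamma(C)+h$ has volume $\asymp h^{l-d(C)}$. Indeed, it lies within distance $ch$ of $\Phi(C)$ by Hoffman's error bound for linear inequalities [11]. It also contains $(1-t)\Phi(C)+tU_0$, where $U_0$ is a fixed ball in $\mathcal P(C)$ and $t\asymp h$. For $h\geq1$ the volume is $O(h^l)$. Therefore $v(\epsilon)\asymp m(C)$.

For $R\ge1$ we have $P_C(\xi/R)\le P_C(\xi)/R$. Hence $v(Rt)\le R^lv(t)$, and replacing the unit cube by a fixed smaller cube $[0,\rho]^l$ changes $v$ by a bounded factor. Now $q_C\asymp P_C^2$ on the cube, and $Q\asymp P_C^2$ near $p$ in the coordinates (1). Splitting the integrals into dyadic shells of $q_C/\epsilon^2$ or $Q/\epsilon^2$ gives (i). It also gives
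$$\nu_C(q_C\ge T^2\epsilon^2)\le c\,m(C)\sum_{k\ge0}(2^kT)^le^{-4^kT^2/2}\le cZ_C/T .$$

Finally, $\nu_C(\xi_j\ge\rho)$ is exponentially small if $j\in N(C)$. If $j\in\mathrm{lk}(C)$, then $q_C\asymp P_{C\cup\{j\}}^2$ on this set, so its mass is $O(m(C\cup\{j\}))$. For closed $C$ this is $o(m(C))$. $\Box$

Define the weight of a point to be the weight of its support, or zero if the support is not a clique. By a finite covering, the mass of a compact set is at most a constant times the largest weight of its points, up to an exponentially small term.

We next describe a *tube* around a closed face $S_C$. Fix a large $T$. By Lemma 3.1(ii), we can let $\rho_\epsilon\to0$ so slowly that
$$\Xi=\{q_C<T^2\epsilon^2,\ |\xi|<\rho_\epsilon\}\quad\text{satisfies}\quad\nu_C(\Xi)\ge(1-c/T-o(1))Z_C. \tag{2}$$
Let $\Psi(\omega,\xi)$ be the point (1) with $\xi_j$ replaced by $\xi_j/\alpha_j(\omega)$ for each $j\in N(C)$. Uniformly for $\xi\in\Xi$ and for $\omega$ in compact subsets of $S_C^\circ$,
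$$\Psi(\cdot,\xi)\to\mathrm{id}\ \text{ in }C^1,\qquad Q\circ\Psi=(1+o(1))q_C,\qquad\Psi^*\mu=(1+o(1))\,w_C\sigma_C\otimes\nu_C. \tag{3}$$
For the second relation, note that each monomial of $Q$ omitted from $q_C$ is a product of some $\xi_j^2$, $j\in N(C)$, and a factor $o(1)$. The third follows from the second and (1), because $q_C/\epsilon^2$ is bounded on $\Xi$.

**Lemma 3.2** Let the support of $p$ be a clique with closure $C$. Then $w_C$ is $\sigma_C$-integrable near $p$, and
$$Z_C^{-1}\int\psi\,d\mu\to\int_{S_C}\psi\,w_C\,d\sigma_C$$
for every continuous $\psi$ supported in a sufficiently small neighborhood of $p$.

**Proof:** We may take $\psi\ge0$. Restrict the integral to tubes, exhaust $S_C^\circ$ by compact sets, and let $T\to\infty$. By (2) and (3), the lower limit is at least the right side. Lemma 3.1 then gives integrability.

The support of a point near $p$ contains that of $p$. If the point has $|\xi|\ge\rho$, its weight is therefore $o(Z_C)$ by Lemma 2.1(ii). On $\{|\xi|<\rho\}$,
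$$Q\ge(1-\rho^2)\sum_{j\in N(C)}\alpha_j^2\xi_j^2+\sum_{jk\in E^c,\ j,k\in\mathrm{lk}(C)}\xi_j^2\xi_k^2 .$$
Integrating the density of $\mu$ in $\xi$ thus gives at most $(1+O(\rho)+o(1))Z_Cw_C(\omega)$, uniformly in $\omega$. Let $\epsilon\to0$ and then $\rho\to0$. $\Box$

As in [7], a state is *stochastically stable* if each of its neighborhoods has stationary probability bounded away from zero as $\epsilon\downarrow0$.

**Theorem 3.1** Let $\mathcal K$ be the set of cores of largest weight. For every continuous $\psi$,
$$\int\psi\,d\Pi=\frac{\sum_{K\in\mathcal K}Z_K\int\psi\,w_K\,d\sigma_K}{\sum_{K\in\mathcal K}Z_K\int w_K\,d\sigma_K}+o(1).$$
The stochastically stable states are exactly the points of the faces $S_K$, $K\in\mathcal K$.

**Proof:** Let $C$ have the largest weight among all cliques, and let $i\in C$. By Lemma 2.1, $m(i)=m(C)$, the vertex $i$ belongs to a core $K$, and $C\subseteq K$. Conversely, every non-empty subset of a core $K$ has closure $K$ and weight $m(K)$. Now apply Lemmas 3.1 and 3.2 with a partition of unity. $\Box$

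### 3.2 Two inequalities

We need estimates that stay uniform as $H_T$ collapses onto the plateau. The first controls the region outside $H_T$.

**Lemma 3.3** For all $f\in H^1(S)$,
$$\int\frac{Q}{\epsilon^2}f^2d\mu\le c\int(f^2+|\nabla f|^2)\,d\mu .$$

**Proof:** Extend $f$ evenly and work on the whole sphere. Let $a^2=1/(16n)$. The open sets $\{Q<a^4\}$ and $\{y_jy_k\ne0\}$, $jk\in E^c$, cover the sphere. By a fixed partition of unity, we may assume that $f$ has compact support in one of them.

In the first case, choose a smooth even function $0\le\chi\le1$ that equals $1$ on $[-a,a]$ and vanishes outside $[-2a,2a]$. Let $X$ be the tangential part of the vector field $(y_i\chi(y_i))_i$. Then
$$X(y_j^2y_k^2)=y_j^2y_k^2\Big(2\chi(y_j)+2\chi(y_k)-4\sum_iy_i^2\chi(y_i)\Big).$$
If $Q<a^4$ and $jk\in E^c$, one of $|y_j|,|y_k|$ is below $a$. The bracket is then at least $2-16na^2=1$, so $XQ\ge Q$. Integration by parts gives
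$$\frac1{2\epsilon^2}\int f^2Q\,d\mu\le\int(2fXf+f^2\operatorname{div}X)\,d\mu,$$
which proves the claim in this case.

On $\{y_jy_k\neq0\}$, use the tangent field $Y=\frac1{2y_j}\partial_j-\frac1{2y_k}\partial_k$, which is $\partial_{x_j}-\partial_{x_k}$. The function $h=YQ$ satisfies $Yh=-2$. Integrating the divergence of $f^2he^{-Q/(2\epsilon^2)}Y$ gives
$$\int f^2\Big(2+\frac{h^2}{2\epsilon^2}\Big)d\mu=\int fh\,(2Yf+f\operatorname{div}Y)\,d\mu\le\int\frac{f^2h^2}{2\epsilon^2}d\mu+\frac{\epsilon^2}2\int(2Yf+f\operatorname{div}Y)^2d\mu .$$
Cancel the terms in $h^2$ and use that $Q$ is bounded. $\Box$

The second estimate says that a set that is convex in logarithmic coordinates has no bottleneck in the Euclidean metric. Klartag [14] proved related inequalities, with dimension-free constants, for sets that are convex in the coordinates $y_j^{1/k}$. His constants diverge as $k\to\infty$, which is the limit needed here. We instead adapt the usual segment argument for convex sets.

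**Lemma 3.4** Let $\Omega\subset(0,\infty)^l$ be open and contained in an axis-parallel cube of side $\delta$. Suppose that its coordinatewise logarithm is convex. Then, for smooth $f\in H^1(\Omega)$ with mean $f_\Omega$,
$$\int_\Omega(f-f_\Omega)^2dy\le l\,4^{l+1}\delta^2\int_\Omega|\nabla f|^2dy .$$

**Proof:** Join $y,y'\in\Omega$ by the path $z_j(t)=y_j^{1-t}(y'_j)^t$, which stays in $\Omega$. Each coordinate is monotone and varies by at most $\delta$. Splitting the path at $t=\frac12$ and using symmetry and Cauchy–Schwarz,
$$\int_\Omega(f-f_\Omega)^2dy\le\frac{2l\delta}{|\Omega|}\sum_j\iint_{\Omega\times\Omega}\int_0^{1/2}|\dot z_j|\,(\partial_jf(z))^2\,dt\,dy\,dy'. \tag{4}$$
Let $J(y)=\prod_jy_j$ and $J^*=\sup_\Omega J$. For fixed $t\le\frac12$ and $y'$, change variables from $y$ to $z$:
$$dy=(1-t)^{-l}\big(J(y)/J(y')\big)^t\,dz\le2^l\big(J^*/J(y')\big)^{1/2}dz .$$

Put $a_j=z_j|\log(y_j'/z_j)|=(1-t)|\dot z_j|$, which depends only on $z$ and $y'$. If $y'_j\ge z_j$, then $a_j\le y'_j-z_j\le\delta$. Otherwise $y_j\ge z_j$, and $ta_j\le z_j\log(y_j/z_j)\le\delta$. In both cases
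$$|\dot z_j|\le2a_j\mathbf 1\{ta_j\le\delta\},$$
and the integral of this bound in $t$ is at most $2\delta$.

Finally, for each $y\in\Omega$, the map $y'\mapsto(\sqrt{y_jy_j'})_j$ sends $\Omega$ injectively into itself, with Jacobian $2^{-l}(J(y)/J(y'))^{1/2}$. Taking the supremum over $y$ gives $\int_\Omega(J^*/J(y'))^{1/2}dy'\le2^l|\Omega|$. Insert these three bounds in (4). $\Box$

A *box of side $\delta$* is a subset of $S$ on which, for some $i$, the ratios $z_j=y_j/y_i$, $j\ne i$, are restricted to given open intervals of length $\delta$. The intervals may extend below zero. For fixed $T$, let $f_B$ be the $\mu$-mean of $f$ on $B\cap H_T$, or zero if this set is empty.

**Corollary 3.1** For a box $B$ of side $\delta$ and $f\in H^1(B)$,
$$\int_{B\cap H_T}(f-f_B)^2d\mu\le c\,\delta^2\int_B|\nabla f|^2d\mu .$$
The constant depends only on $n$, $T$ and an upper bound $r$ for the $z_j$ on $B$.

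**Proof:** Put $z_i=1$. Let $\Omega$ be the part of $B$ where all $z_j>0$ and $z_jz_k<(1+nr^2)T\epsilon$ for all $jk\in E^c$. It contains $B\cap H_T$ up to a null set, and its defining inequalities are linear in $\log z$. On $\Omega$ we have $Q\le c\epsilon^2$, so $\mu$ and the spherical metric are comparable to Lebesgue measure and the Euclidean metric in $z$. Apply Lemma 3.4, using that smooth functions are dense in $H^1(B)$ and that the mean minimizes the squared error. $\Box$

### 3.3 The slow time scales

Number the vertices so that $m(1)\ge\dots\ge m(n)$. For $i\ne j$, let $b(i,j)$ be the maximum, over paths in $G$ from $i$ to $j$, of the smallest edge weight on the path. For $i\ge2$, put $b_i=\max_{j<i}b(i,j)$. Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $-\mathcal L$ on $S$.

**Theorem 3.2** Let $\Lambda_2\le\dots\le\Lambda_n$ be the numbers $b_i/m(i)$, $i\ge2$, in increasing order. Then
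$$\lambda_k\asymp\epsilon^2\Lambda_k\quad(2\le k\le n),\qquad\lambda_{n+1}\ge\epsilon^2/c .$$
The number of eigenvalues that are $o(\epsilon^2)$, counting $\lambda_1$, equals the number of cores.

**Proof:** We separate local variances from differences of local means, in the spirit of [16]. On $\mathbb R^V$ define
$$\mathsf E(\phi)=\sum_{ij\in E}m(ij)(\phi_i-\phi_j)^2,\qquad\mathsf N(\phi)=\sum_im(i)\phi_i^2 .$$
The boxes $B_i=\{y_j<2y_i\ \forall j\}$ cover $S$. By Lemma 3.1, $\mu(B_i)\asymp m(i)$, and $\mu(B_i\cap B_j\cap H_T)\asymp m(ij)$ for $ij\in E$. Fix $T$ so large that Lemma 3.3 gives $\int_{S\setminus H_T}f^2d\mu\le\frac12\int f^2d\mu+\mathcal E(f)$. For the vector $\phi=(f_{B_i})_i$, Corollary 3.1 then yields
$$\mathsf E(\phi)\le c\,\mathcal E(f),\qquad\int f^2d\mu\le c\,\mathsf N(\phi)+c\,\mathcal E(f). \tag{5}$$

Conversely, let $(h_i)$ be a smooth partition of unity subordinate to $(B_i)$. Given $\phi$, put $f=\sum_i\phi_ih_i$. Then $f=\phi_i$ near $e_i$, and $|\nabla f|^2\le c\sum_{i,j}(\phi_i-\phi_j)^2\mathbf 1_{B_i\cap B_j}$. For $ij\in E^c$ the overlap has exponentially small mass, and its term can be absorbed because $G$ is connected. Thus
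$$\mathcal E(f)\le c\,\mathsf E(\phi),\qquad\mathsf N(\phi)\le c\int f^2d\mu. \tag{6}$$

We now diagonalize both forms up to constants. For $i\ge2$, choose a parent $i^-<i$ with $b(i,i^-)=b_i$. This defines a tree rooted at $1$. Put $t_1=\phi_1$ and $t_i=\phi_i-\phi_{i^-}$. Since ancestors are at least as heavy as their descendants,
$$\mathsf N(\phi)\asymp\sum_im(i)t_i^2 .$$
Summing along an optimal path from $i$ to $i^-$ gives $b_it_i^2\le c\,\mathsf E(\phi)$. In the other direction, let $i>j$. Then $b_i\ge b(i,j)$, and $b(i^-,j)\ge b(i,j)$ unless $i^-=j$. By induction on $i+j$, every link $(k,k^-)$ on the tree path from $i$ to $j$ has $b_k\ge b(i,j)$. Since $b(i,j)\ge m(ij)$ for an edge $ij$,
$$\mathsf E(\phi)\asymp\sum_{i\ge2}b_it_i^2 .$$

Put $b_1=0$ and order the coordinates $t_i$ by $b_i/m(i)$. Applying (6) to the span of the first $k$ coordinates gives $\lambda_k\le c\epsilon^2\Lambda_k$ by the min–max principle. If the first $k-1$ coordinates of $(f_{B_i})_i$ vanish, then (5) gives $\int f^2d\mu\le c(\Lambda_k^{-1}+1)\mathcal E(f)$. Since $\Lambda_k\le1$, this proves the lower bound. Requiring all $n$ coordinates to vanish gives the bound on $\lambda_{n+1}$.

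Finally, by Lemma 2.1, $b_i=m(i)$ if $i$ belongs to no core or is not the first vertex of its core. Vertex $1$ belongs to a core. If $i\ge2$ is the first vertex of a core $K$, every path to an earlier vertex uses an edge leaving $K$, and so $b_i=o(m(i))$. $\Box$

### 3.4 Exit from a core

Fix a core $K$ and $\theta\in(0,1)$. Write $x(K)=\sum_{i\in K}y_i^2$ for its population share, and put
$$D=\{x(K)>\theta\},\qquad\tau_\epsilon=\inf\{t\ge0:y(t)\notin D\},\qquad\Pi_D=\Pi(\cdot\mid D).$$
Let $b$ be the largest weight of an edge joining $K$ to $V\setminus K$. By Lemma 2.1, $b=o(m(K))$. The **gates** of $K$ are the closures of the edges that attain this maximum. For a gate $C$, define
$$\mathrm{cap}_C=\inf_g\int_{S_C}|\nabla g|^2w_C\,d\sigma_C,\qquad\kappa_C=Z_C\,\mathrm{cap}_C,\qquad\kappa=\sum_{\text{gates }C}\kappa_C .$$
The infimum is over smooth $g$ on $S_C$ that equal $1$ near $S_C\cap S_K$ and have compact support in $D$. It does not depend on $\epsilon$. We will express the mean exit time as a mass divided by a capacity, as in [5], with the gates taking the place of saddle points.

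Let $O=\{0<x(K)<1\}$. By Lemma 2.1(ii), if $C$ is a gate, the support of each point of $S_C\cap O$ has closure $C$. All points of $O$ outside the gates have weight $o(b)$. The sets $S_C\cap O$ are therefore disjoint, and Lemmas 3.1 and 3.2 give
$$\mu(D)\sim Z_K\int w_K\,d\sigma_K,\qquad\int\psi\,d\mu=\sum_CZ_C\int\psi\,w_C\,d\sigma_C+o(b)\quad(\psi\in C_c(O)). \tag{7}$$
Also, $\Pi_D$ concentrates on $S_K$, and each $\mathrm{cap}_C$ is finite.

Let $D^*$ be the union over $i\in K$ of the boxes $\{y_j<\sqrt{2n/\theta}\,y_i\ \forall j\}$. It contains $\{x(K)>\theta/2\}$. Put $\mathcal E^*(f)=\int_{D^*}|\nabla f|^2d\mu$. Each of these boxes has mass $\asymp m(K)$, and so does their common intersection with $H_T$. If $\bar f$ denotes $f_B$ for one of them, Corollary 3.1 gives
$$\int_{D^*\cap H_T}(f-\bar f)^2d\mu\le c_T\,\mathcal E^*(f). \tag{8}$$

Let $\Theta_t$ be the map that multiplies the coordinates outside $K$ by $e^t$ and renormalizes. Each of its orbits in $O$ meets $\partial D=\{x(K)=\theta\}$ once. A *boundary datum* is a smooth function $\varphi:O\to[0,1]$ that is invariant under these maps and equals a constant $\varphi_C$ near $S_C\cap O$, for each gate $C$.

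**Lemma 3.5** Let $\varphi$ be a boundary datum.

(i) Let $\eta>0$. For $a\in[0,1]$ there is a smooth function $f_a$, independent of $\epsilon$, equal to $a$ near $S_K$ and to $\varphi$ on $D^*\setminus D$, such that
$$\mathcal E^*(f_a)\le\sum_C\kappa_C(a-\varphi_C)^2+\eta b$$
for small $\epsilon$, uniformly in $a$.

(ii) Suppose $f=f_\epsilon\in H^1(D^*)$ takes values in $[0,1]$, equals $\varphi$ on $D^*\setminus D$, and has $\mathcal E^*(f)=O(b)$. Then
$$\mathcal E^*(f)\ge\sum_C\kappa_C\big(\Pi_D(f)-\varphi_C\big)^2-o(b).$$

**Proof:** (i) Choose nearly optimal functions $g_C$ for the capacities. Let $\zeta$ be a smooth function of $x(K)$ that equals $1$ near $S_K$ and has compact support in $D$. On $S_C$, the difference $g_C-\zeta$ has compact support in $D\cap O$. Extend it independently of $\xi$ in the coordinates (1), and multiply by a cutoff in $\xi$ that equals $1$ near zero. For a narrow enough cutoff, the resulting function $r_C$ is supported in $D\cap O$, away from the other gates. Set
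$$f_a=a\zeta+\varphi(1-\zeta)+\sum_C(a-\varphi_C)r_C .$$
On $S_C\cap O$ its gradient is tangential and equals $(a-\varphi_C)\nabla g_C$. The bound follows from (7). It is uniform because $f_a$ is affine in $a$.

(ii) It suffices to argue along subsequences. We may assume that $\Pi_D(f)\to a$, and that $\mathcal E^*(f)/b$ and all $Z_C/b$ converge.

*Step 1: the value on the core.* Apply Lemma 3.3 to a fixed cutoff that equals $1$ on $D$ and is supported in $D^*$. This gives $\Pi_D(S\setminus H_T)\le c/T^2$. By (8), the variance of $f$ under $\Pi_D$ is at most $c_Tb/m(K)+c/T^2$. Hence $\Pi_D((f-a)^2)\to0$.

*Step 2: the limit on a gate.* Fix a large $T$ and put $D'=\{x(K)>3\theta/4\}$. For a gate $C$, average $f(\Psi(\omega,\xi))$ over $\xi\in\Xi$ with respect to $\nu_C$. By (2), (3) and Jensen's inequality, these averages are bounded in $H^1_{\rm loc}(S_C^\circ\cap D')$. Along a subsequence they converge weakly to a function $g^C$. Tubes over compact subsets of distinct open faces are eventually disjoint. Lower semicontinuity and exhaustion by compact sets therefore give
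$$\lim\frac{\mathcal E^*(f)}b\ge\Big(1-\frac cT\Big)\sum_C\Big(\lim\frac{Z_C}b\Big)\int_{S_C^\circ\cap D}|\nabla g^C|^2w_C\,d\sigma_C. \tag{9}$$
It remains to show that each integral is at least $\mathrm{cap}_C(a-\varphi_C)^2$. For this we must recover the boundary values of $g^C$.

*Step 3: smoothing.* We use a discrete convolution, a standard device in analysis on metric spaces [10]. Cover $S$ by boxes $B$ of small side $\delta$, with ratios $z_j\le2$ and overlap bounded independently of $\delta$. Take a smooth subordinate partition of unity with $|\nabla\chi_B|\le c/\delta$. For small $\delta$, the boxes meeting $D'$ lie in $D^*$. On $D'$, put $f^\delta=\sum_Bf_B\chi_B$, with the means taken over $B\cap H_{2T}$. We have
$$f^\delta-f=\sum_B(f_B-f)\chi_B,\qquad\nabla f^\delta=\sum_B(f_B-f)\nabla\chi_B .$$
Corollary 3.1 therefore gives
$$\int_{D'\cap H_{2T}}\big(|\nabla f^\delta|^2+\delta^{-2}(f^\delta-f)^2\big)d\mu\le c_Tb .$$

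Pass to a diagonal subsequence along which all the numbers $f_B\in[0,1]$ converge, for every $\delta$ in a sequence tending to zero. Then $f^\delta$ converges in $C^1$ to a smooth function $h^\delta$. Restricting the last integral to tubes and using (3) and Jensen's inequality,
$$\int_{S_C^\circ\cap D'}\big(|\nabla h^\delta|^2+\delta^{-2}(h^\delta-g^C)^2\big)w_C\,d\sigma_C\le c_T, \tag{10}$$
with a constant independent of $\delta$.

*Step 4: boundary values.* If $B$ meets $S_K$, then $B\subset D$ and $\mu(B\cap H_{2T})\asymp\mu(D)$ for fixed small $\delta$. Step 1 gives $f_B\to a$. Hence $h^\delta=a$ near $S_K$. Also, $h^\delta=\varphi_C$ on $S_C\cap D'\cap\{x(K)\le\theta-c\delta\}$, since $f=\varphi_C$ on every box meeting this set. Extend $h^\delta$ by $\varphi_C$ to the rest of $S_C$.

Now put $\tilde h^\delta=h^\delta\circ\Theta_{c'\delta}$ on $S_C$, with $c'$ large. This function equals $a$ near $S_C\cap S_K$ and equals $\varphi_C$ outside a compact subset of $D$. The smooth functions with these two properties form a convex set, on which the energy is at least $\mathrm{cap}_C(a-\varphi_C)^2$.

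The map $\Theta_{c'\delta}$ multiplies each coordinate by $1+O(\delta)$, so it distorts $w_C\sigma_C$ and the metric by bounded factors. By (10), the functions $\tilde h^\delta$ have bounded energy and converge to $g^C$ in $L^2_{\rm loc}(S_C^\circ\cap D)$. Their gradients thus converge weakly to $\nabla g^C$ in $L^2(S_C\cap D,w_C\sigma_C)$. By Mazur's lemma, convex combinations of them converge strongly. This gives the required bound for each integral in (9). Let $T\to\infty$. $\Box$

**Theorem 3.3** Let $K$ be a core, let $\theta\in(0,1)$, and let $y(0)$ have law $\Pi_D$. As $\epsilon\downarrow0$, the following hold.

(i) The mean exit time satisfies
$$\mathbb E[\tau_\epsilon]\sim\frac{2\,Z_K\int_{S_K}w_K\,d\sigma_K}{\epsilon^2\sum_{\text{gates }C}Z_C\,\mathrm{cap}_C}. \tag{11}$$
In particular, for any gate $C$,
$$\mathbb E[\tau_\epsilon]\asymp\epsilon^{-2-(s(K)-s(C))/2}\,L^{\,d(K)-d(C)},\qquad\text{and}\qquad\epsilon^2\,\mathbb E[\tau_\epsilon]\to\infty .$$

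(ii) $\tau_\epsilon/\mathbb E[\tau_\epsilon]$ converges in law to an exponential variable of mean one. The quasi-stationary distribution in $D$ is within $o(1)$ of $\Pi_D$ in total variation.

(iii) If $U_C$ are disjoint open neighborhoods of the sets $S_C\cap\partial D$, one for each gate, then
$$\mathbb P(y(\tau_\epsilon)\in U_C)=\kappa_C/\kappa+o(1).$$

**Proof:** Take $\varphi=0$ and the function $f_1$ of Lemma 3.5(i), extended by zero. It equals $1$ near $S_K$. It vanishes on $D^*\setminus D$, whose interior contains a point of a gate. By (8) and Lemma 3.1, $\mathcal E(f_1)\ge b/c$ for small $\epsilon$, with $c$ independent of $\eta$. Taking $\eta$ small shows that $\kappa\asymp b$.

Let $\lambda<\lambda'$ be the first two eigenvalues of $-\mathcal L$ with killing on $\partial D$. Let $\phi\ge0$ be the principal eigenfunction, normalized in $L^2(\Pi_D)$. If $f$ vanishes outside $D$ and $\bar f=0$, then (8) and Lemma 3.3, with a large fixed $T$, give $\int f^2d\mu\le c\,\mathcal E(f)$. Therefore $\lambda'\ge\epsilon^2/c$.

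On the other hand, $\Pi_D((f_1-1)^2)\to0$, and the Rayleigh quotient of $f_1$ is at most
$$(1+o(1))\frac{\epsilon^2(\kappa+\eta b)}{2\mu(D)}=o(\epsilon^2).$$
This bounds $\lambda$ from above. It also shows that the component of $f_1$ orthogonal to $\phi$ tends to zero, so that $\Pi_D((\phi-1)^2)\to0$. Applying Lemma 3.5(ii) to $\min(\phi,1)$ gives $\mathcal E(\phi)\ge\kappa-o(b)$. Since $\eta$ is arbitrary,
$$\lambda\sim\frac{\epsilon^2\kappa}{2\mu(D)} .$$

The eigenfunction expansion of the killed semigroup gives, for all $t\geq0$,
$$\Pi_D(\phi)^2e^{-\lambda t}\le\mathbb P(\tau_\epsilon>t)\le e^{-\lambda t}.$$
Together with (7), Lemma 3.1 and Lemma 2.1(i), this proves (i) and the exponential law. The quasi-stationary distribution is $\phi\,\Pi_D/\Pi_D(\phi)$, which completes (ii).

For (iii), let $\varphi$ be a boundary datum. Put $h(y)=\mathbb E_y[\varphi(y(\tau_\epsilon))]$ in $D$ and $h=\varphi$ on $D^*\setminus D$. By the Dirichlet principle, $\mathcal E^*(h)\le\mathcal E^*(f_a)$ for all $a$. The two parts of Lemma 3.5 give
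$$\sum_C\kappa_C(\Pi_D(h)-\varphi_C)^2\le\min_a\sum_C\kappa_C(a-\varphi_C)^2+o(b).$$
Since $\kappa\asymp b$, it follows that $\Pi_D(h)=\sum_C\kappa_C\varphi_C/\kappa+o(1)$. Choose $\varphi$ so that, on $\partial D$, it equals $1$ near $S_C$ and is supported in $U_C$. Then $\mathbb P(y(\tau_\epsilon)\in U_C)\ge\kappa_C/\kappa-o(1)$. These lower bounds sum to $1-o(1)$, so each is an asymptotic equality. $\Box$

## 4 Intermittent dynamics on sparse and random graphs

Let $n_i$ be the degree of $i$, and let $n_{ij}$ be the number of common neighbors of $i$ and $j$. Since $s(C)=2|C|+|\mathrm{lk}(C)|-n$, we have
$$s(\{i\})=n_i+2-n,\qquad s(\{i,j\})=n_{ij}+4-n\quad(ij\in E). \tag{12}$$
Throughout, exit times are those of Theorem 3.3, with initial law $\Pi_D$.

**Theorem 4.1** Let $G$ be connected and triangle-free, with minimum degree at least two. Then the cores are the single vertices. Put
$$R_{ij}=\int_\theta^1x^{n_j/2-1}(1-x)^{n_i/2-1}dx,\qquad I_l(\epsilon)=\int_{[0,1]^l}\exp\Big(-\frac1{2\epsilon^2}\sum_{j<k}\xi_j^2\xi_k^2\Big)d\xi .$$
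For the core $\{i\}$,
$$\mathbb E[\tau_\epsilon]\sim\frac{I_{n_i}(\epsilon)}{\epsilon^2(\epsilon\sqrt{\pi/2})^{n_i-1}\sum_{j:\,ij\in E}R_{ij}^{-1}}\asymp\begin{cases}\epsilon^{-2}\log(1/\epsilon),&n_i=2,\\ \epsilon^{-1-n_i/2},&n_i\ge3.\end{cases}$$
The exit profile $x(\tau_\epsilon)$ converges in law to $\theta e_i+(1-\theta)e_j$, where the neighbor $j$ is chosen with probability proportional to $R_{ij}^{-1}$.

**Proof:** By (12), $s(\{i\})-s(\{i,j\})=n_i-2\ge0$, so every vertex is a core. Every edge is a maximal clique, with $Z_{\{i,j\}}\sim(\epsilon\sqrt{\pi/2})^{n-2}$. Hence all edges at $i$ are gates. Also $w_{\{i\}}=1$ and $Z_{\{i\}}\sim(\epsilon\sqrt{\pi/2})^{n-1-n_i}I_{n_i}(\epsilon)$.

On the edge $ij$, write $\omega=(\cos t,\sin t)$. Then $w_{\{i,j\}}^{-1}=\cos^{n_j-1}t\,\sin^{n_i-1}t$. The capacity is the reciprocal of the integral of this function over $0<t<\arccos\sqrt\theta$, which gives $\mathrm{cap}_{\{i,j\}}=2/R_{ij}$.

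Finally, the neighbors of $i$ are pairwise non-adjacent. Their optimal fractional covers form a segment if $n_i=2$ and a single point if $n_i\ge3$. This determines $d(\{i\})$, and Theorem 3.3 applies. $\Box$

For $G(n,p)$ with diagonal $\frac12$, Theorem 4.2 of [2] bounds the exponential rate of the exit time. With unit diagonal we get an exact polynomial exponent. In the next statement the graph is sampled first, and then $\epsilon\downarrow0$.

**Theorem 4.2** Fix $p\in(0,1)$. With probability tending to one as $n\to\infty$, the cores of $G(n,p)$ are the single vertices, and every stochastically stable state consists of one species of maximum degree. For each core $\{i\}$,
$$\lim_{\epsilon\downarrow0}\frac{\log\mathbb E[\tau_\epsilon]}{\log(1/\epsilon)}=1+\frac12\Big(n_i-\max_{j:\,ij\in E}n_{ij}\Big)=\Big(\frac{p(1-p)}2+o(1)\Big)n .$$

**Proof:** With high probability the graph is connected and its cliques have size $O(\log n)$. By Chernoff's bound, with high probability every set of $k\le3$ vertices has $(p^k+o(1))n$ common neighbors. Thus $1+s(C)/n$ is $p+o(1)$ for vertices, $p^2+o(1)$ for edges, and at most $p^3+o(1)$ for larger cliques. All vertices and edges are therefore closed. Apply (12) and Theorems 3.1 and 3.3. $\Box$

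The dynamics with diagonal $\frac12$ selects maximum cliques, and we have just seen that the dynamics with unit diagonal need not. The passage between the two selections occurs very close to unit diagonal. Let $x_C$ denote the uniform profile on $C$.

**Theorem 4.3** Fix $\beta>0$ and take $M=A+(1-4\beta\epsilon^2L)I$. As $\epsilon\downarrow0$, the stationary law concentrates on the profiles $x_C$ of the cliques that maximize
$$s(C)-2\beta/|C| .$$
If $\beta\ge n^3$, all of these are maximum cliques.

**Proof:** The stationary law is now proportional to $\epsilon^{\beta|x|^2}\mu$, where $|x|^2=\sum_ix_i^2$. By Lemma 3.1 and compactness, it concentrates on the minimizers of $\gamma(\operatorname{supp}x)+\beta|x|^2$ among profiles supported on cliques.

For a profile with support $C$, Lemma 2.1 shows that this quantity is at least $\frac12(n-s(\bar C))+\beta/|\bar C|$, with equality only if $C=\bar C$ and $x=x_C$. At any $x_C$ it is at most $\frac12(n-s(C))+\beta/|C|$. This identifies the minimizers. The last claim holds because $|s|\le n$, while distinct values of $1/|C|$ differ by more than $n^{-2}$. $\Box$

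## 5 Examples

Consider first the path $1-2-3$, the basic example of [2], now with unit diagonal. The cliques $\{2\}$, $\{1,2\}$ and $\{2,3\}$ all have surplus $1$, and the only core is $\{2\}$. The stationary law converges to the point mass at $x=(0,1,0)$, although the potential is constant along both edges.

On a cycle of length at least four, $R_{ij}=1-\theta$ and
$$I_2(\epsilon)=\int_0^1e^{-t^2/(2\epsilon^2)}\log(1/t)\,dt\sim\epsilon L\sqrt{\pi/2}.$$
Theorem 4.1 gives
$$\mathbb E[\tau_\epsilon]\sim\frac{1-\theta}{2}\,\epsilon^{-2}\log(1/\epsilon).$$

On a connected triangle-free cubic graph, such as the Petersen graph, take $\theta=\frac12$, so that $R_{ij}=\pi/16$. Using the three products $\xi_j\xi_k$ as variables gives $I_3(\epsilon)\sim2^{-13/4}\Gamma(\frac14)^3\epsilon^{3/2}$. The mean time for a species to lose its majority is therefore
$$\mathbb E[\tau_\epsilon]\sim\frac{\Gamma(1/4)^3}{24\cdot2^{13/4}}\,\epsilon^{-5/2}\approx0.209\,\epsilon^{-5/2}.$$

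Finally, join two disjoint cliques of size $k\ge3$ by a single edge. Each of the two cliques has surplus $0$ and is a core. Their only gate is the joining edge, which has surplus $4-2k$. Both the mean exit time and the relaxation time $1/\lambda_2$ are of order $\epsilon^{-k}$.

## 6 Conclusions and future research

Potential barriers are not needed for metastability in this model. On a connected graph with unit diagonal, the noise alone creates long-lived communities, whose lifetimes are governed by counting members and enemies. Three questions remain open.

1. Theorem 3.3 assumes the initial law $\Pi_D$. Extending it to every deterministic starting point in $S_K$ would require pointwise estimates near the singular faces.

2. Theorem 3.2 gives the slow eigenvalues only up to constants. We expect sharp constants, and a limiting Markov chain on each time scale, to come from capacities like those of Section 3.4.

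3. Lifetimes on a single graph can range over many powers of $\epsilon$. It would be interesting to know whether pooling them on a large sparse graph produces the Pareto-like statistics discussed in [2], [6]. This requires control of our constants as $n$ grows.
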